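\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bx}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Qx}{\mathbb{Q}}
\newcommand{\Wx}{\mathbb{W}}
\newcommand{\tE}{\tilde{\mathbb{E}}_a}
\newcommand{\tP}{\tilde{\mathbb{P}}_a}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On optimal tracking portfolio with unknown drift:\\ Learning from the unhedgeable risk}
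\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers benchmark tracking with capital injection in the incomplete market of Bo, Huang and Yu, when the drift $\mu$ of the $d$ stocks has to be learnt while the fund is running. A manager who knows $\mu$ holds constant proportions, whatever the unhedgeable noise of the benchmark does. We show that a manager who is learning $\mu$ should react to this noise, even when it is independent of the stocks and its law does not involve $\mu$. Let $x$ be the initial ratio of wealth to benchmark. For strategies that ignore the noise, learning is at best as costly as dividing the initial capital by a factor of order $(\ln x)^{d/2}$. The optimal order is $(\ln x)^{D(\mu)/2}$, where the explicit effective dimension $D(\mu)$ lies strictly between $d-1$ and $d$ for all drifts but one. A single explicit strategy attains this order for every $\mu$, and no strategy improves on it outside a Lebesgue null set. The smallest factor that can be guaranteed for all $\mu\in\R^d$ at once is asymptotic to $C_*(\ln x/\ln\ln x)^{d/2}$, with $C_*$ in closed form.

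\vspace{0.1in}
\noindent\textbf{Keywords}: Optimal tracking portfolio, capital injection, incomplete market, unknown drift, universal portfolio, R\'enyi redundancy

\vspace{0.1in}
\noindent\textbf{MSC 2020}: 91G10, 93E35, 62C20
\end{abstract}

\section{Introduction}

A fund that promises to stay above an index or a liability cannot keep its promise by trading alone if part of the benchmark risk is not traded. \cite{Browne99} measures performance against such a benchmark by hitting probabilities and hitting times. In the relaxed formulation of \cite{BLY21}, the manager injects capital whenever the floor is reached and minimizes the expected discounted injection. \cite{BHY} solve this problem for a driftless geometric Brownian benchmark with an unhedgeable component. With known parameters, the optimal portfolio holds constant proportions, and the minimal cost is a multiple of $x^{-k}$, where $x$ is the initial ratio of wealth to benchmark and $k$ depends on the stock drift $\mu$. For unknown parameters, they extend the q-learning theory of \cite{JZ23} to reflected diffusions and train a policy on repeated episodes.

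The present paper considers a manager who sees one market trajectory and pays for every injection made while she learns. We ask whether the unhedgeable risk is of any use to her. There are good reasons to expect that it is not. It cannot be traded, the informed proportions do not react to it, and an uncorrelated benchmark is an ancillary statistic for $\mu$.

The theory of universal portfolios and universal coding also suggests a definite price for learning, namely half a logarithm of the horizon for each unknown parameter. This is the logarithmic loss of the portfolios of \cite{Cover91} and \cite{Jam92}, and the unavoidable redundancy in \cite{Ris84} and \cite{CB90}. The work closest to ours is \cite{YAV18}. They determine the minimax R\'enyi redundancy of memoryless sources, a risk-averse version of this price, and find that risk aversion changes the constant term but not the leading coefficient. For power utility, \cite{ESS26} show that knowing the law of returns has no value at the scale of exponential growth rates. Auxiliary samples are known to reduce redundancy when their law shares parameters with the source; see \cite{BF19} and \cite{WMAZ21}. An uncorrelated benchmark shares no parameter with the stocks.

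We show that the unhedgeable risk nevertheless changes the order of the price of learning. We measure this price by a capital multiplier: the factor by which the capital of an informed manager must be reduced for her cost to equal that of the learner. If the proportions depend on stock prices only, the best multiplier has order $(\ln x)^{d/2}$. Among all strategies, the best order is $(\ln x)^{D(\mu)/2}$ for an explicit $D(\mu)\in(d-1,d]$; see Theorems \ref{thm:upper} and \ref{thm:lower}. The effective dimension $D(\mu)$ equals $d$ at exactly one drift and tends to $d-1$ as $|\mu|\to\infty$. The exceptional drift governs the minimax problem over the whole of $\R^d$. In Theorem \ref{thm:minimax} we show that the minimax multiplier has order $(\ln x/\ln\ln x)^{d/2}$, and we compute its exact constant.

The reason is that only the paths leading to an injection contribute to the cost. Along these paths the unhedgeable noise has a drift, and this drift depends on $\mu$ through $k$. The noise is therefore informative on exactly the paths that matter. We expose this by the exponential change of measure of ruin theory, as in \cite{Sie76}. Our strategy combines Cover's splitting of capital with a one-step estimator in the manner of Le Cam. The weights in the estimator depend on the risk aversion, a feature familiar from \cite{Whi81}. For the converse, we pair an arbitrary portfolio with a fictitious forecast of the unhedgeable noise. This gives a Kraft-type inequality, in the spirit of \cite{Ris84}, with a non-integer dimension that varies with the parameter.

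The paper is arranged as follows. Section \ref{sec:model} describes the market and defines the capital multiplier. Section \ref{sec:aux} rewrites the multiplier as a risk-sensitive regret. Section \ref{sec:learn} constructs the strategy and states the main results, which are illustrated in Section \ref{sec:ex}. All proofs are given in Section \ref{sec:proofs}.

\section{Market Model and Problem Formulation}\label{sec:model}

We use the market of \cite{BHY}. The interest rate is zero. Under $\Px_\mu$, let $W$ and $W^0$ be independent Brownian motions of dimensions $d$ and $1$. The stocks and the benchmark follow
\begin{align*}
\frac{dS^i_t}{S^i_t}=\mu_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j_t,\qquad
\frac{dZ_t}{Z_t}=\sigma_Z\left(\sqrt{1-\kappa^2}\,\eta^\top dW_t+\kappa\,dW^0_t\right),\quad Z_0=z>0.
\end{align*}
Here $\sigma$ is invertible, $\sigma_Z>0$, $|\eta|=1$ and $\kappa\in(0,1]$; the sign of $\kappa$ is immaterial. Put
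\begin{align*}
m:=\sigma^{-1}\mu,\qquad h:=\sigma_Z\sqrt{1-\kappa^2}\,\eta,\qquad s:=\sigma_Z\kappa>0,
\end{align*}
so that $\sigma_Z^2=|h|^2+s^2$. Quadratic variations reveal $(\sigma,h,s)$ at once, up to a rotation of $W$, and we treat these coefficients as known. Nothing is known about $\mu\in\R^d$.

Observing $(S,Z)$ is the same as observing
\begin{align*}
\xi_t:=W_t+(m-h)t,\qquad \zeta_t:=-W^0_t+\left(\frac{h^\top m}{s}+\frac s2\right)t.
\end{align*}
Indeed, $d\xi=\sigma^{-1}dS/S-h\,dt$ and $s\,d\zeta=h^\top\sigma^{-1}dS/S-dZ/Z+\frac{s^2}{2}dt$, where $dS/S$ is the vector of returns. Thus $\xi$ records the stock returns, and $\zeta$ records the error of the minimal-variance hedge of the benchmark. We work on the canonical space of $(\xi,\zeta)$, with filtration $(\F_t)$. To allow randomized algorithms, $\F_0$ contains an independent seed whose law does not depend on $\mu$. The laws under which $(\xi,\zeta)$ is a Brownian motion with constant drift are equivalent on each $\F_t$ to the driftless law $\Wx$, so stochastic integrals are the same under all of them.

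Let the initial wealth be $xz$ with $x\ge1$, and write $\ell:=\ln x$. For progressively measurable, locally square-integrable amounts $\theta$ held in the stocks, the wealth and the minimal cumulative injection are
\begin{align*}
V_t=xz+\int_0^t\theta_r^\top(\mu\,dr+\sigma\,dW_r),\qquad A_t=\sup_{r\le t}(Z_r-V_r)^+.
\end{align*}
Since $V+A\ge Z>0$, we can describe the portfolio by its proportional exposure in excess of the hedge,
\begin{align}\label{eq:u}
u_t:=\frac{\sigma^\top\theta_t}{V_t+A_t}-h.
\end{align}
A \emph{strategy} is a progressively measurable $\R^d$-valued process $u$ with locally square-integrable paths. Each strategy comes from a portfolio $\theta$ through \eqref{eq:u}; see the proof of Lemma \ref{lem:rep}. A strategy is \emph{benchmark-blind} if it depends only on $\xi$ and the seed. For a discount rate $\rho>0$, the normalized cost is
\begin{align*}
\mathrm{w}_\mu(u,x):=\frac1z\,\Ex_\mu\left[\int_0^\infty e^{-\rho t}dA_t\right].
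\end{align*}

Let $k=k(\mu)$ be the unique positive root of
\begin{align}\label{eq:k}
\frac{s^2}{2}k(1+k)-k\,h^\top m-\frac{k|m|^2}{2(1+k)}=\rho,\qquad\text{and set}\quad \lambda:=\frac{k}{1+k},\quad a:=\frac{m}{1+k}.
\end{align}
In this notation, Proposition 3.2 of \cite{BHY} says that $\inf_u\mathrm{w}_\mu(u,x)=x^{-k}/k$, and that the constant strategy $u\equiv a$ is optimal. This also follows from Lemmas \ref{lem:rep} and \ref{lem:basic}(i) below.

\begin{definition}[Capital multiplier]
The capital multiplier of $u$ at the drift $\mu$ is the number $\M_\mu(u,x)\in[1,\infty]$ defined by
\begin{align*}
\mathrm{w}_\mu(u,x)=\frac1k\left(\frac{x}{\M_\mu(u,x)}\right)^{-k}.
\end{align*}
\end{definition}

Equivalently, $\M_\mu(u,x)^k$ is the ratio of the cost of $u$ to the informed cost. We want to make $\M_\mu(u,x)$ small for large $x$, using the same strategy $u$ for all $\mu$.

Throughout, $C$ and $q$ denote positive constants that depend only on the known coefficients and may change from line to line. Subscripts indicate further dependence, and $\cE$ denotes the stochastic exponential.

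\section{The Auxiliary Control Problem}\label{sec:aux}

It is convenient to parameterize the market by the informed strategy $a$ instead of $\mu$. Let
\begin{align*}
\Bx:=\{a\in\R^d:\ |a+h|<\sigma_Z\}.
\end{align*}

\begin{lemma}\label{lem:geo}
The map $\mu\mapsto a$ is a smooth diffeomorphism from $\R^d$ onto $\Bx$, and
\begin{align}\label{eq:ka}
k(1+k)=\frac{2\rho}{\sigma_Z^2-|a+h|^2},\qquad \nabla_a k=\frac{k^2(1+k)^2}{\rho(1+2k)}(a+h).
\end{align}
Define the following functions of $a\in\Bx$:
\begin{align}\label{eq:fgc}
b:=s^2-h^\top a,\quad f:=\frac s2-\frac{(1+k)b}{s},\quad g:=\nabla f=\frac{(1+k)h-b\nabla k}{s},\quad c:=kb+\frac{\rho}{k(1+k)}.
\end{align}
Then:
\begin{itemize}
\item[(i)] $k_{\min}:=\inf_{\Bx}k>0$ and $k/C\le c\le Ck$ on $\Bx$. Moreover, $|g|\ge k^3/C$ near $\partial\Bx$.
\item[(ii)] $g$ has exactly one zero $a_0\in\Bx$, and $\nabla^2f(a_0)$ is negative definite.
\end{itemize}
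\end{lemma}

In particular, the volatility $|a+h|$ of the informed fund stays below that of the benchmark, however large the drift is. From now on we regard $k,\lambda,f,g,c$ and $\M$ as functions of $a$ or of $\mu$, as convenient.

Let $\tP$ be the law under which $(\xi,\zeta)$ has drift $\gamma(a):=(a,f(a))$. Thus
\begin{align*}
B_t=(B^1_t,B^0_t):=(\xi_t-at,\ \zeta_t-f(a)t)\in\R^d\times\R
\end{align*}
is a standard $\tP$-Brownian motion. For a strategy $u$, define its relative log-return $R^u$ and its regret $\Delta=\Delta^u$ by
\begin{align}
R^u_t&:=\int_0^tu_r^\top d\xi_r-\frac12\int_0^t|u_r|^2dr+s\zeta_t,\nonumber\\
\Delta^u_t&:=R^a_t-R^u_t=-\int_0^t(u_r-a)^\top dB^1_r+\frac12\int_0^t|u_r-a|^2dr.\label{eq:Delta}
\end{align}
By \eqref{eq:ka} and \eqref{eq:fgc}, we have $|a|^2/2+sf=-c$, and hence
\begin{align}\label{eq:Ra}
R^a_t=-ct+a^\top B^1_t+sB^0_t.
\end{align}
Add to $\F_0$ an exponential variable $\mathbf e_k$ of rate $k$, independent of $(\xi,\zeta)$ and of the seed, and let
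\begin{align*}
\tau:=\inf\{t\ge0:\ R^u_t\le-\ell-\mathbf e_k\}.
\end{align*}

\begin{lemma}\label{lem:rep}
For every strategy $u$, we have $\tP(\tau<\infty)=1$ and $\M_a(u,x)^k=\tE[e^{k\Delta_\tau}]$.
\end{lemma}

So the manager has to estimate the drift $a$ of $\xi$ under $\tP$, with an exponential penalty, until a time close to $\ell/c$. Under this measure $\zeta$ has drift $f(a)$, and so it carries information about $a$ in the direction $g$. The next lemma records elementary properties of the regret. Parts (ii) and (iii) are the constructions of \cite{Cover91} and \cite{Jam92}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] If $\tau'\le\tau''$ are $\tP$-a.s.\ finite stopping times, then $1\le\tE[e^{k\Delta_{\tau'}}]\le\tE[e^{k\Delta_{\tau''}}]$.
\item[(ii)] Let $u^{(j)}$ be countably many strategies, of which only finitely many are distinct on each bounded time interval. Let $p_j>0$ with $\sum_jp_j=1$. The strategy
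\begin{align*}
u:=\frac{\sum_jp_j\,\cE(\int (u^{(j)})^\top d\xi)\,u^{(j)}}{\sum_jp_j\,\cE(\int (u^{(j)})^\top d\xi)},
\end{align*}
called their mixture, satisfies $e^{-\Delta^u}=\sum_jp_je^{-\Delta^{u^{(j)}}}$ for every $a$.
\item[(iii)] For a positive definite matrix $\Lambda$, write $|y|_\Lambda^2:=y^\top\Lambda y$. The benchmark-blind strategy $u^\Lambda_t:=(\Lambda+tI)^{-1}(\Lambda a_0+\xi_t)$ satisfies
\begin{align}\label{eq:cover}
2\Delta_t\le\ln\det(I+t\Lambda^{-1})+\min\left\{|a-a_0|^2_\Lambda,\ \Big|\frac{\xi_t}{t}-a_0\Big|^2_\Lambda-\frac{|B^1_t|^2}{t}\right\},\quad t>0.
\end{align}
\end{itemize}
\end{lemma}

For strategies with a pathwise regret bound, the horizon $\tau$ can be replaced by a deterministic one.

\begin{lemma}\label{lem:horizon}
Suppose that $e^{\Delta_t}\le C_1(1+t)^{d/2}$ for all $t\ge0$. Let $\delta\in(0,1]$ and $T\ge(1+\delta)\ell/c$. Then
\begin{align}\label{eq:horizon}
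\M_a(u,x)^k\le\tE[e^{k\Delta_T}]+(C_\delta C_1)^k.
\end{align}
In particular, $\M_a(u,x)\le CC_1(1+\ell/k)^{d/2}$.
\end{lemma}

\section{Learning from the Unhedgeable Risk}\label{sec:learn}

We define the \emph{effective dimension} of the market by
\begin{align}\label{eq:D}
D:=d-1+\frac{1+k}{1+k+|g|^2}.
\end{align}
By Lemma \ref{lem:geo}, $D(a_0)=d$ and $d-1<D(a)<d$ for $a\ne a_0$. Also $D\to d-1$ as $a\to\partial\Bx$, that is, as $|\mu|\to\infty$.

\subsection{The learning rule and its optimality}

For $(y,y^0)\in\Bx\times\R$, let
\begin{align}\label{eq:U}
U(y,y^0):=y+\frac{y^0-f(y)}{1+k(y)+|g(y)|^2}\,g(y),
\end{align}
and let $U(y,y^0):=y$ for $y\notin\Bx$. Since $|f|\le Ck$, Lemma \ref{lem:geo}(i) shows that $U$ has at most linear growth. Our learning rule is
\begin{align}\label{eq:rule}
u_t=U(\xi_t/t,\ \zeta_t/t).
\end{align}
It starts from the estimate $\xi_t/t$ of $a$ and corrects it in proportion to the unexpected part of the hedging error. The correction is one Gauss--Newton step for minimizing $(1+k)|\xi_t/t-y|^2+(\zeta_t/t-f(y))^2$ over $y$, with the weight $1+k$ frozen. Maximum likelihood under $\tP$ would use the weight $1$.

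The rule is unreliable for small $t$, so we spread the capital over its possible starting times. For $j\ge1$, let $u^{(j)}$ follow $u^I$ of Lemma \ref{lem:basic}(iii) on $[0,j)$ and follow \eqref{eq:rule} on $[j,\infty)$. Let $u^\star$ be the mixture with weight $\frac12$ on $u^I$ and weight $\frac1{2j(j+1)}$ on $u^{(j)}$. This strategy depends on neither $\mu$ nor $x$.

\begin{theorem}[Attainability]\label{thm:upper}
For all $\mu\in\R^d$ and $x\ge e$,
\begin{align}\label{eq:upper}
\M_\mu(u^\star,x)\le C\min\left\{(1+k)^q(\ln x)^{D(\mu)/2},\ \Big(1+\frac{\ln x}{k}\Big)^{d/2}\right\}.
\end{align}
\end{theorem}

A constant strategy has multiplier $1$ at the drift for which it is designed, so a converse must allow exceptional drifts. The next theorem shows that they are rare.

\begin{theorem}[Converse]\label{thm:lower}
For every compact $K\subset\R^d$, every $x\ge e$ and every strategy $u$,
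\begin{align}\label{eq:kraft}
\int_K\frac{(\ln x)^{D(\mu)/2}}{\M_\mu(u,x)}\,d\mu\le C_K.
\end{align}
Consequently, for any $x_n\to\infty$ and any strategies $u^n$,
\begin{align}\label{eq:ae}
\limsup_{n\to\infty}\frac{\M_\mu(u^n,x_n)}{(\ln x_n)^{D(\mu)/2}}>0\qquad\text{for Lebesgue-a.e. }\mu\in\R^d.
\end{align}
For benchmark-blind strategies, both statements hold with $d$ in place of $D(\mu)$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:lower} covers every randomized algorithm run along the observed trajectory, including reinforcement learning with actions sampled on a time grid. It does not cover algorithms with access to a simulator of the true market. The benchmark-blind class contains the informed strategies, the portfolios $u^\Lambda$, and all plug-in rules that estimate $\mu$ from stock prices.
\end{remark}

\subsection{The minimax capital multiplier}

We next ask for one multiplier that is valid for all drifts, with no prior bound on $\mu$. Write $k_0:=k(a_0)$ and $c_0:=c(a_0)$.

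\begin{theorem}[Minimax multiplier]\label{thm:minimax}
As $x\to\infty$,
\begin{align*}
\inf_u\sup_{\mu\in\R^d}\M_\mu(u,x)\sim C_*\left(\frac{\ln x}{\ln\ln x}\right)^{d/2},\qquad
C_*:=\frac{1}{|\det\nabla^2f(a_0)|}\left(\frac{(1+k_0)^{1-1/k_0}}{c_0}\right)^{d/2}.
\end{align*}
If the infimum is restricted to benchmark-blind strategies, it lies between $(\ln x)^{d/2}/C$ and $C(\ln x)^{d/2}$ for $x\ge e$.
\end{theorem}

\begin{remark}
Although $\sup_\mu D(\mu)=d$, the unhedgeable risk improves the order even in the worst case. The markets that are hardest to learn lie within distance of order $(\ln\ln x)^{-1/2}$ of $a_0$. The strategy in the proof commits almost all of its initial capital to them, through a Gaussian prior of this width, and makes up the loss in all other markets by learning faster there. The factor $(1+k_0)^{-d/(2k_0)}$ in $C_*$ is the risk-aversion correction found by \cite{YAV18}. In their problem the prior is a modification of Jeffreys' prior and does not shrink.
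\end{remark}

\section{Examples}\label{sec:ex}

First let $\kappa=1$, which \cite{BHY} assume for the maximum likelihood baseline in their study of market data. Then $h=0$ and $\zeta_t=-s^{-1}\ln(Z_t/z)$. The benchmark is independent of the stocks, and its law does not depend on $\mu$. Nevertheless,
\begin{align*}
g=-\frac{s\,k^2(1+k)}{\rho(1+2k)}\,\sigma^{-1}\mu,
\end{align*}
so $D(\mu)<d$ for every $\mu\neq0$. Here $a_0=0$ and $k_0(1+k_0)=2\rho/\sigma_Z^2$, and the minimax constant is
\begin{align*}
C_*=\left(\frac{1+2k_0}{2k_0^2(1+k_0)^{1+1/k_0}}\right)^{d/2}.
\end{align*}

Next take the simulation model of \cite{BHY}: $d=1$, $\sigma=\eta=1$, $\sigma_Z=0.2$, $\kappa=0.5$ and $\rho=0.2$. Their drift is $\mu=0.2$. The ratio $\M^k$ of the learner's cost to the informed cost has optimal order $(\ln x)^{kD/2}$, against $(\ln x)^{k/2}$ for benchmark-blind strategies. Table \ref{tab} evaluates \eqref{eq:k}, \eqref{eq:fgc} and \eqref{eq:D} at four drifts. These are asymptotic exponents, and we make no claim about the size of the gain at moderate $x$.

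\begin{table}[h]
\centering
\caption{The effective dimension and the powers of $\ln x$ in the cost ratio.}\label{tab}
\vspace{1mm}
\begin{tabular}{c|ccc|cc}
\hline
$\mu$ & $k$ & $g$ & $D$ & optimal: $kD/2$ & benchmark-blind: $k/2$\\
\hline
$-0.10$ & $4.54$ & $3.21$ & $0.349$ & $0.79$ & $2.27$\\
$0.05$ & $6.72$ & $-1.49$ & $0.777$ & $2.61$ & $3.36$\\
$0.10$ & $7.74$ & $-5.44$ & $0.228$ & $0.88$ & $3.87$\\
$0.20$ & $10.20$ & $-20.89$ & $0.025$ & $0.13$ & $5.10$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

We first prove the lemmas of Section \ref{sec:aux} and then the three theorems.

\begin{proof}[Proof of Lemma \ref{lem:geo}]
The left side of the equation in \eqref{eq:k} is convex in $k\ge0$, vanishes at $0$ and tends to infinity. Hence the positive root is unique, simple and smooth in $m$. With $m=(1+k)a$, the equation becomes $k(1+k)(s^2-2h^\top a-|a|^2)=2\rho$, which is the first formula in \eqref{eq:ka}. Thus $a\in\Bx$. Conversely, this formula defines a smooth function $k(a)>0$ on $\Bx$, and $a\mapsto(1+k(a))\sigma a$ is the inverse map. Differentiation gives $\nabla k$.

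For (i), note that $k(1+k)\ge2\rho/\sigma_Z^2$. Also $b=\sigma_Z^2-h^\top(a+h)$ lies between $\sigma_Z(\sigma_Z-|h|)>0$ and $2\sigma_Z^2$. This gives the bounds on $c$. At the boundary, $k\to\infty$ and $|a+h|\to\sigma_Z$. So $b|\nabla k|$ has order $k^3$ and dominates $(1+k)|h|$.

For (ii), put $\varphi:=1/(1+k)$. Then $2\rho\varphi^2/(1-\varphi)=\sigma_Z^2-|a+h|^2$. The left side is a convex function of $\varphi\in(0,1)$ with positive derivative, so its inverse is concave with positive derivative. Therefore $\nabla^2\varphi$ is negative definite on $\Bx$. The positive function $F:=b/\varphi=s^2/2-sf$ tends to infinity at $\partial\Bx$, so it has a critical point. Let $a_0$ be any such point. The function
\begin{align*}
\varphi\,(F-F(a_0))=b-F(a_0)\varphi
\end{align*}
vanishes at $a_0$ together with its gradient. Its Hessian is positive definite on $\Bx$, because $b$ is affine. Hence $a_0$ is the strict global minimizer of $F$, and so it is unique. The Hessian at $a_0$ equals $\varphi(a_0)\nabla^2F(a_0)$, which proves the last claim.
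\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Given $\theta$, put $X:=(V+A)/Z\ge1$ and $dL:=dA/Z$. The process $L$ increases only when $X=1$. It\^o's formula gives $\ln X=\ell+R^u+L$, and Skorokhod's lemma gives
\begin{align*}
L_t=\sup_{r\le t}(-\ell-R^u_r)^+.
\end{align*}
Conversely, given $u$, define $L$ and $X$ by these two formulas and put $\theta:=XZ(\sigma^\top)^{-1}(u+h)$. It\^o's formula gives $V=XZ-\int Z\,dL$, and Skorokhod's lemma gives $A=\int Z\,dL$. So \eqref{eq:u} holds.

As in \cite{BHY}, let $\Qx$ have density $Z_t/z$ with respect to $\Px_\mu$ on $\F_t$. Under $\Qx$, the drift of $(\xi,\zeta)$ is $(m,h^\top m/s-s/2)$. With $\tau_n:=\inf\{t:R^u_t\le-n\}$ for real $n\ge0$, we obtain
\begin{align*}
\mathrm{w}_\mu(u,x)=\Ex^{\Qx}\left[\int_0^\infty e^{-\rho t}dL_t\right]=\int_\ell^\infty\Ex^{\Qx}\left[e^{-\rho\tau_n};\tau_n<\infty\right]dn.
\end{align*}
Equation \eqref{eq:k} says that $e^{-kR^a_t-\rho t}$ is a $\Qx$-martingale. Used as a density, it shifts the drift of $(\xi,\zeta)$ by $-k(a,s)$, to $\gamma(a)$. So it is the density process of $\tP$.

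By \eqref{eq:Delta}, $e^{-\Delta}$ is a positive $\tP$-supermartingale, so $\Delta$ is a.s.\ bounded below. By \eqref{eq:Ra}, $R^u=R^a-\Delta\to-\infty$, and every $\tau_n$ is $\tP$-a.s.\ finite. Therefore
\begin{align*}
\Ex^{\Qx}\left[e^{-\rho\tau_n};\tau_n<\infty\right]=\tE\big[e^{kR^a_{\tau_n}}\big]=e^{-kn}\,\tE\big[e^{k\Delta_{\tau_n}}\big].
\end{align*}
Multiply by $ke^{k\ell}$ and integrate over $n\ge\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Optional sampling gives $\tE[e^{-\Delta_{\tau''}}\mid\F_{\tau'}]\le e^{-\Delta_{\tau'}}$. Jensen's inequality for the decreasing convex function $y^{-k}$, together with $\Delta_0=0$, gives (i). In (ii), the denominator $Y$ of $u$ satisfies $dY=Yu^\top d\xi$ and $Y_0=1$. So $Y=\cE(\int u^\top d\xi)$, and we divide by $\cE(a^\top\xi)$.

For (iii), let $Y_t$ be the integral of $e^{y^\top\xi_t-t|y|^2/2}$ against the Gaussian law in $y$ with mean $a_0$ and covariance $\Lambda^{-1}$. Completing the square gives $dY=Y(u^\Lambda)^\top d\xi$ and
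\begin{align*}
Y_t=\det(I+t\Lambda^{-1})^{-1/2}\max_{y\in\R^d}\exp\left(y^\top\xi_t-\frac t2|y|^2-\frac12|y-a_0|^2_\Lambda\right).
\end{align*}
Take $y=a$ and $y=\xi_t/t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:horizon}]
Let $0<\epsilon\le\frac12\min(1,k_{\min})$. Then $\tE[e^{\epsilon\mathbf e_k}]\le2$ and $\tE[e^{-2\epsilon\Delta_t}]\le1$. On $\{\tau>t\}$ we have $R^a_t-\Delta_t+\ell+\mathbf e_k>0$. The Markov and Cauchy--Schwarz inequalities give
\begin{align*}
\tP(\tau>t)\le2\exp\left(\epsilon(\ell-ct)+\epsilon^2(|a|^2+s^2)t\right).
\end{align*}
For $t\ge T$ we have $\ell-ct\le-\delta ct/2$. Since $\Bx$ is bounded and $c\ge k/C\ge k_{\min}/C$, we can choose $\epsilon$ and $\nu>0$, independently of $a$, so that $\tP(\tau>t)\le2e^{-2\nu kt}$ for $t\ge T$. Using $(1+t)^{d/2}\le C_\delta e^{\nu t}$, we get
\begin{align*}
\tE[e^{k\Delta_\tau};\tau>T]\le(C_\delta C_1)^k\,\tE[e^{\nu k\tau};\tau>T]\le4(C_\delta C_1)^k.
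\end{align*}
The factor $4$ can be absorbed because $k\ge k_{\min}$. By Lemma \ref{lem:basic}(i), $\tE[e^{k\Delta_\tau};\tau\le T]\le\tE[e^{k\Delta_{\tau\wedge T}}]\le\tE[e^{k\Delta_T}]$. This proves \eqref{eq:horizon}. The last claim follows with $\delta=1$ and $T=2\ell/c$.
\end{proof}

The upper and lower bounds both rest on a pair of pathwise identities. Fix $a\in\Bx$ and $1\le t_1\le T$, and put
\begin{align*}
\mathbf J:=(1+k)I+gg^\top,\quad \mathbf H:=(1+k)^2I+gg^\top,\quad J:=1+k+|g|^2,\quad H:=(1+k)^2+|g|^2.
\end{align*}
The two matrices commute, $\mathbf Jg=Jg$, $\mathbf Hg=Hg$, and $D=(1+k)\operatorname{tr}\mathbf J^{-1}=d-|g|^2/J$. Under $\tP$, the processes
\begin{align*}
N:=(1+k)B^1+gB^0,\qquad N^0:=(1+k)B^0-g^\top B^1
\end{align*}
are independent Brownian motions with covariances $\mathbf H$ and $H$ per unit time. Moreover,
\begin{align}\label{eq:invert}
B^1=(1+k)\mathbf H^{-1}N-\frac{gN^0}{H},\qquad B^0=\frac{g^\top N+(1+k)N^0}{H}.
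\end{align}
Define
\begin{align*}
v_t:=\frac{\mathbf J^{-1}N_t}{t},\quad \phi_t:=\frac{k\,g^\top v_t}{H},\quad
\Phi_t:=\frac{k(1+k)}{2t}N_t^\top\mathbf H^{-1}\mathbf J^{-1}N_t,\quad \Psi_t:=\frac{(g^\top N_t)^2}{2HJt}.
\end{align*}
Note that $tv_t=B^1_t+(B^0_t-g^\top B^1_t)g/J$. Comparing with \eqref{eq:U}, we see that
\begin{align}\label{eq:lin}
U(\gamma(a))=a,\qquad \nabla U(\gamma(a))\,\frac{B_t}{t}=v_t,\qquad |v_t|\le\frac{2|B_t|}{t},\qquad |g\phi_t|\le k|v_t|.
\end{align}
So $v_t$ is the linearized error of the rule \eqref{eq:rule}.

Let $\cZ:=\cE(\int_{t_1}^\cdot\phi\,dN^0)_T$. Conditioning on $N$ shows that $\tE[\cZ\mid\F_{t_1}]=1$. Define $d\bP:=\cZ\,d\tP$. By Girsanov's theorem,
\begin{align*}
\bar B^1_t:=B^1_t+g\int_{t_1}^{t\vee t_1}\phi_r\,dr,\qquad \bar B^0_t:=B^0_t-(1+k)\int_{t_1}^{t\vee t_1}\phi_r\,dr
\end{align*}
form a standard $\bP$-Brownian motion on $[0,T]$. Since $N=(1+k)\bar B^1+g\bar B^0$, the process $N$ is still a driftless Brownian motion under $\bP$.

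\begin{lemma}\label{lem:id}
We have
\begin{align}
k\int_{t_1}^T\Big(-v_t^\top dB^1_t+\frac12|v_t|^2dt\Big)&=\ln\cZ+\frac{kD}{2}\ln\frac{T}{t_1}+\Phi_{t_1}-\Phi_T,\label{eq:I1}\\
\lambda\int_{t_1}^T\Big(-g^\top v_t\,dB^0_t+\frac12(g^\top v_t)^2dt\Big)&=-\ln\cZ+\lambda\Big(\frac{d-D}{2}\ln\frac{T}{t_1}+\Psi_{t_1}-\Psi_T\Big),\label{eq:I2}
\end{align}
and
\begin{align}\label{eq:Phi}
0\le\Phi_t\le\frac{k|B^1_t|^2+\lambda(B^0_t)^2}{2t}.
\end{align}
\end{lemma}

\begin{proof}
It\^o's formula gives
\begin{align*}
d\Phi&=k(1+k)\,v^\top\mathbf H^{-1}dN-\frac{k(1+k)}{2}\,v^\top\mathbf H^{-1}\mathbf Jv\,dt+\frac{kD}{2t}dt,\\
d\Psi&=\frac{g^\top v}{H}\,g^\top dN-\frac{J}{2H}(g^\top v)^2dt+\frac{d-D}{2t}dt.
\end{align*}
Also $\ln\cZ=\int_{t_1}^T\phi\,dN^0-\frac{k^2}{2H}\int_{t_1}^T(g^\top v)^2dt$. By \eqref{eq:invert}, the stochastic integrals on the two sides of \eqref{eq:I1} agree, and so do those of \eqref{eq:I2}. The $dt$ terms agree because $H=J+k(1+k)$, which gives
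\begin{align*}
k(1+k)\mathbf H^{-1}\mathbf J=kI+\frac{k^2}{H}gg^\top,\qquad \frac{k^2+\lambda J}{H}=\lambda.
\end{align*}
For \eqref{eq:Phi}, use $k(1+k)\mathbf H^{-1}\le\lambda I$ and
\begin{align*}
(1+k)|B^1|^2+(B^0)^2-N^\top\mathbf J^{-1}N=\min_{y\in\R^d}\left\{(1+k)|B^1-y|^2+(B^0-g^\top y)^2\right\}\ge0.
\end{align*}
\end{proof}

Identity \eqref{eq:I1} describes the regret in trading $\xi$, and \eqref{eq:I2} describes the regret in forecasting $\zeta$. Their dimensions $D$ and $d-D$ add up to $d$. The next lemma passes from the linearized rule to the actual one.

\begin{lemma}\label{lem:up}
There are $C$ and $q$ with the following property. Let $T\ge t_1\ge\underline t(a):=C(1+k)^q$, let $u$ follow \eqref{eq:rule} on $[t_1,T]$, and put $G:=\{|B_t|\le t^{3/5}\text{ for all }t\in[t_1,T]\}$. Then
\begin{align*}
\tE\big[e^{k(\Delta_T-\Delta_{t_1})}\mathbf 1_G\,\big|\,\F_{t_1}\big]\le\Big(\frac{T}{t_1}\Big)^{kD/2}e^{\Phi_{t_1}}\left[\det\Big(I+\Big(1-\frac{t_1}{T}\Big)k(1+k)\mathbf J^{-1}\Big)^{-1/2}+t_1^{-1/10}\right].
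\end{align*}
\end{lemma}

\begin{proof}
Write $\Pi$ for any quantity of the form $C(1+k)^q$. By \eqref{eq:ka}, the distance from $a$ to $\partial\Bx$ is comparable to $k^{-2}$. Consider the ball around $\gamma(a)$ whose radius is half this distance. For $(y,y^0)$ in this ball, $k(y)\le Ck(a)$. By \eqref{eq:ka}, the derivatives of $k$ up to order three are bounded by powers of $1+k$. The denominator in \eqref{eq:U} is at least $1$. Hence the second derivatives of $U$ are bounded by $\Pi$ on the ball.

Choose $\underline t(a)\ge1$ so that $\underline t(a)^{-2/5}$ is less than the radius of the ball. By \eqref{eq:lin} and Taylor's formula,
\begin{align*}
w_t:=(u_t-a-v_t)\mathbf 1_{\{|B_t|\le t^{3/5}\}}\qquad\text{satisfies}\qquad|w_t|\le\Pi t^{-4/5},\quad t\in[t_1,T].
\end{align*}
Let $\mathcal Y:=\cE(-k\int_{t_1}^\cdot w^\top d\bar B^1)_T$. On $G$ we have $u-a=v+w$ throughout $[t_1,T]$. So, a.s.\ on $G$, the quantity $k(\Delta_T-\Delta_{t_1})$ equals the left side of \eqref{eq:I1} plus
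\begin{align*}
\ln\mathcal Y+k\int_{t_1}^T\Big(w_t^\top(v_t+g\phi_t)+\frac{1+k}{2}|w_t|^2\Big)dt.
\end{align*}
By \eqref{eq:lin}, the last integrand is at most $\Pi t^{-6/5}$. Hence \eqref{eq:I1} bounds the conditional expectation in the lemma by
\begin{align*}
(T/t_1)^{kD/2}\,e^{\Phi_{t_1}}\exp(\Pi t_1^{-1/5})\ \bE[e^{-\Phi_T}\mathcal Y\mid\F_{t_1}].
\end{align*}
Now $e^{-\Phi_T}\mathcal Y\le e^{-\Phi_T}+|\mathcal Y-1|$, and the bound on $w$ gives $\bE[(\mathcal Y-1)^2\mid\F_{t_1}]\le\exp(\Pi t_1^{-3/5})-1$. Given $\F_{t_1}$, the vector $N_T$ is Gaussian under $\bP$ with covariance $(T-t_1)\mathbf H$. So $\bE[e^{-\Phi_T}\mid\F_{t_1}]$ is at most the determinant term in the statement, which is its value when $N_{t_1}=0$. That term is at most $1$. After enlarging $C$ and $q$ in $\underline t(a)$, the remaining errors add at most $t_1^{-1/10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
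Write $\Delta^\star$ and $\Delta^{(j)}$ for the regrets of $u^\star$ and $u^{(j)}$. Since $\Bx$ is bounded and $u^I$ has weight $\frac12$, Lemma \ref{lem:basic} gives
\begin{align}\label{eq:path}
e^{\Delta^\star_t}\le C(1+t)^{d/2},\qquad t\ge0.
\end{align}
Lemma \ref{lem:horizon} then gives the second bound in \eqref{eq:upper}. Applied with $\delta=1$ and $T=\max(1,2\ell/c)\le C\ell$, it reduces the first bound to
\begin{align}\label{eq:fixedT}
\tE[e^{k\Delta^\star_T}]\le\big(C(1+k)^q\big)^k\,T^{kD/2},\qquad T\ge1.
\end{align}

Let $j_0:=\lceil\underline t(a)\rceil$ and $G_j:=\{|B_t|\le t^{3/5}\text{ for all }t\ge j\}$. Let $E_{j_0}$ be the whole space, and for $j>j_0$ let $E_j:=\{\sup_{t\le j}|B_t|>(j-1)^{3/5}\}\in\F_j$. By the reflection principle,
\begin{align}\label{eq:Ej}
\tP(E_j)\le Ce^{-j^{1/5}/C},\qquad j>j_0.
\end{align}
Almost surely some $G_j$ occurs, and $G_j\setminus G_{j-1}\subset E_j$. So the events $G_j\cap E_j$, $j\ge j_0$, cover the space up to a null set. We claim that
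\begin{align}\label{eq:claim}
\tE\big[e^{k\Delta^{(j)}_T};G_j\cap E_j\big]\le C^kj^{kd/2}\,T^{kD/2}\,\tE\big[e^{\lambda(B^0_j)^2/(2j)};E_j\big].
\end{align}
If $j>T$, then $u^{(j)}=u^I$ on $[0,T]$, and the claim follows from the first bound in \eqref{eq:cover}. Let $j\le T$. On the event $\{|B_j|\le j^{3/5}\}\supset G_j$ we have $|\xi_j/j-a_0|\le C$. There, the second bound in \eqref{eq:cover} and \eqref{eq:Phi} give
\begin{align*}
k\Delta^{(j)}_j+\Phi_j\le Ck+\frac{kd}{2}\ln j+\frac{\lambda(B^0_j)^2}{2j}.
\end{align*}
Lemma \ref{lem:up} with $t_1=j$ now proves \eqref{eq:claim}.

H\"older's inequality with exponents $\frac{2k+2}{2k+1}$ and $2k+2$ bounds the last expectation in \eqref{eq:claim} by $(2k+1)^{1/2}\tP(E_j)^{1/(2k+2)}$. Since $e^{\Delta^\star}\le2j(j+1)e^{\Delta^{(j)}}$ and $k\ge k_{\min}$, summation gives
\begin{align*}
\tE[e^{k\Delta^\star_T}]\le C^kT^{kD/2}\Big(j_0^{(2+d/2)k}+\sum_{j>j_0}j^{(2+d/2)k}e^{-j^{1/5}/(Ck)}\Big).
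\end{align*}
Apply $e^{-y}\le(n/y)^n$ with $n=5(2+d/2)k+10\le Ck$. The $j$th term of the sum is then at most $(Ckn)^nj^{-2}$. This proves \eqref{eq:fixedT}.
\end{proof}

For the converse, we introduce a forecast of $\zeta$. Given a bounded progressively measurable real process $\vartheta$, put
\begin{align*}
\Delta^0_T:=-\int_0^T(\vartheta_t-f(a))\,dB^0_t+\frac12\int_0^T(\vartheta_t-f(a))^2dt.
\end{align*}
Define also
\begin{align*}
\chi_a&:=\Big(\frac{(1+k_0)T}{2\pi}\Big)^{d/2}\exp\Big(-\frac{(1+k_0)|\xi_T-aT|^2}{2T}\Big),\qquad
\Gamma_T(a):=\Big(\tE\big[(\chi_ae^{-\Delta^0_T})^\lambda\big]\Big)^{1/\lambda},\\
\varpi(a)&:=\Big(\frac{1+k_0}{2\pi}\Big)^{d/2}\big(1+\lambda(1+k_0)\big)^{-d/(2\lambda)}.
\end{align*}
Note that $\int_{\R^d}\chi_a\,da=1$ on every path, and that $\varpi(a_0)=(2\pi)^{-d/2}(1+k_0)^{-d/(2k_0)}$.

\begin{lemma}\label{lem:forecast}
Let $K\subset\Bx$ be compact and $t_1\ge1$. There is a process $\vartheta$, not depending on $a$, such that for all $a\in K$ and $T\ge t_1$,
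\begin{align*}
\Gamma_T(a)\ge\varpi(a)\,T^{D(a)/2}\exp\Big(-C_K\big(t_1^{-1/2}+t_1|a-a_0|\big)\Big).
\end{align*}
The constant $C_K$ does not depend on $t_1$ or $T$.
\end{lemma}

\begin{proof}
Choose $\Theta\in C_c^\infty(\R^{d+1})$ equal to $f\circ U$ near $\gamma(K)$. Let $\vartheta_t:=f(a_0)$ for $t<t_1$ and $\vartheta_t:=\Theta(\xi_t/t,\zeta_t/t)$ for $t\ge t_1$. By \eqref{eq:lin} and Taylor's formula,
\begin{align*}
w^0_t:=\vartheta_t-f(a)-g^\top v_t\qquad\text{satisfies}\qquad|w^0_t|\le C_K|B_t|^2/t^2,\quad t\ge t_1.
\end{align*}
The increment $\Delta^0_T-\Delta^0_{t_1}$ equals the integral on the left of \eqref{eq:I2} plus
\begin{align*}
\mathcal R:=-\int_{t_1}^Tw^0_t\,d\bar B^0_t+\int_{t_1}^Tw^0_t\Big(g^\top v_t-(1+k)\phi_t+\frac12w^0_t\Big)dt.
\end{align*}
Use \eqref{eq:I2} together with $\Psi_T\ge0$ and $t_1\ge1$. This gives
\begin{align}\label{eq:Gamma}
\Gamma_T(a)^\lambda\ge\Big(\frac{1+k_0}{2\pi}\Big)^{\lambda d/2}T^{\lambda D/2}\ \bE\Big[\exp\Big(-\frac{\lambda(1+k_0)|\bar B^1_T|^2}{2T}\Big)e^{-\lambda\Xi}\Big],
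\end{align}
where
\begin{align*}
\Xi:=\mathcal R+\Delta^0_{t_1}+\Psi_{t_1}+\frac{1+k_0}{2T}\big(|B^1_T|^2-|\bar B^1_T|^2\big).
\end{align*}

We estimate $\Xi$, with all norms taken under $\bP$. Since $N$ is a $\bP$-Brownian motion, $\|v_t\|_4+\|\phi_t\|_4\le C_Kt^{-1/2}$. It follows that
\begin{align*}
\|B_t\|_4\le C_K\sqrt t,\qquad \|w^0_t\|_2\le C_K/t,\qquad \|B^1_T-\bar B^1_T\|_2\le C_K|g|\sqrt T.
\end{align*}
It\^o's isometry and the Cauchy--Schwarz inequality give $\bE|\mathcal R|\le C_Kt_1^{-1/2}$. Further, $\bE\Psi_{t_1}=|g|^2/(2J)$ and $|g(a)|+|f(a)-f(a_0)|\le C_K|a-a_0|$. Therefore
\begin{align*}
\bE|\Xi|\le C_K\big(t_1^{-1/2}+t_1|a-a_0|\big).
\end{align*}
The first exponential in \eqref{eq:Gamma} is at most $1$ and has mean $\beta:=(1+\lambda(1+k_0))^{-d/2}$. Apply Jensen's inequality under $\bP$ reweighted by this exponential. It shows that the expectation in \eqref{eq:Gamma} is at least $\beta\exp(-\lambda\bE|\Xi|/\beta)$, which proves the lemma.
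\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:geo}, we may integrate in $a$ over a compact set $K\subset\Bx$. Fix $\delta\in(0,1)$, put $T:=(1-\delta)\ell/\max_Kc$, and let $\vartheta$ not depend on $a$. In this proof, constants may depend on $K$ and $\delta$. We show that, uniformly in $u$,
\begin{align}\label{eq:sharpkraft}
\int_K\frac{\Gamma_T(a)}{\M_a(u,x)}\,da\le1+o(1)\qquad\text{as }x\to\infty.
\end{align}
Put $Q(a):=\tE[\chi_ae^{-\Delta_T-\Delta^0_T}]$. Changing the measure to $\Wx$ gives
\begin{align*}
Q(a)=\Ex^{\Wx}\Big[\chi_a\,\cE\Big(\int u^\top d\xi+\int\vartheta\,d\zeta\Big)_T\Big].
\end{align*}
The stochastic exponential does not depend on $a$ and has mean at most $1$. Hence $\int_KQ(a)\,da\le1$ and $Q(a)\le CT^{d/2}$.

Fix $a\in K$ with $\M:=\M_a(u,x)<\infty$. Recall that $k(1-\lambda)=\lambda$. H\"older's inequality and Lemmas \ref{lem:rep} and \ref{lem:basic}(i) give
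\begin{align}\label{eq:holder}
\tE\big[(\chi_ae^{-\Delta^0_T})^\lambda;\tau>T\big]\le Q(a)^\lambda\,\big(\tE[e^{k\Delta_{\tau\wedge T}}]\big)^{1-\lambda}\le Q(a)^\lambda\M^\lambda.
\end{align}
On $\{\tau\le T\}$, \eqref{eq:Ra} gives $\Delta_\tau\ge R^a_\tau+\ell\ge\delta\ell+a^\top B^1_\tau+sB^0_\tau$. So either $\Delta_\tau\ge\delta\ell/2$, or $a^\top B^1+sB^0$ reaches $-\delta\ell/2$ before time $T$. By Markov's inequality, the reflection principle and $\M\ge1$,
\begin{align*}
\tP(\tau\le T)\le Ce^{-\ell/C}\M^k.
\end{align*}
Since $\tE[\chi_ae^{-\Delta^0_T}]\le CT^{d/2}$, H\"older's inequality gives
\begin{align*}
\tE\big[(\chi_ae^{-\Delta^0_T})^\lambda;\tau\le T\big]\le(CT^{d/2})^\lambda\,\tP(\tau\le T)^{1-\lambda}\le Ce^{-\ell/C}\M^\lambda.
\end{align*}
Adding \eqref{eq:holder}, we get $(\Gamma_T(a)/\M)^\lambda\le Q(a)^\lambda+Ce^{-\ell/C}$. As $Q(a)\le CT^{d/2}$, the mean value theorem gives $\Gamma_T(a)/\M\le Q(a)+Ce^{-\ell/C}$. This inequality is trivial when $\M=\infty$. Integration proves \eqref{eq:sharpkraft}.

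Now \eqref{eq:sharpkraft} with $\delta=\frac12$ and Lemma \ref{lem:forecast} with $t_1=1$ give \eqref{eq:kraft} for large $x$. For bounded $x$, it follows from $\M\ge1$. By Fatou's lemma, $\liminf_n(\ln x_n)^{D/2}/\M_\mu(u^n,x_n)$ is finite a.e.\ on every compact set, which is \eqref{eq:ae}.

If $u$ is benchmark-blind, take $\vartheta\equiv f(a)$ instead. Then $\Delta^0=0$ and $\Gamma_T(a)=\varpi(a)T^{d/2}$. Both $\chi_a$ and $\Delta_T$ depend only on $\xi$ and the seed, so $Q(a)=\Ex^{\Wx}[\chi_a\cE(\int u^\top d\xi)_T]$. Thus $\int_KQ(a)\,da\le1$ still holds, and the rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
For benchmark-blind strategies, the lower bound follows from Theorem \ref{thm:lower}. The upper bound follows from \eqref{eq:cover} and Lemma \ref{lem:horizon} applied to $u^I$.

For general strategies, put $\Sigma:=(\nabla^2f(a_0))^2/(1+k_0)$. This matrix is positive definite by Lemma \ref{lem:geo}(ii), and
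\begin{align}\label{eq:Sigma}
d-D(a)=(1+o(1))\,|a-a_0|^2_\Sigma\quad\text{as }a\to a_0,\qquad C_*=\frac{(1+k_0)^{-d/(2k_0)}}{c_0^{d/2}\sqrt{\det\Sigma}}.
\end{align}

We first prove the lower bound. Fix $\delta\in(0,1)$ and a closed ball $K_1\subset\Bx$ centred at $a_0$. Choose $t_1$ with $C_{K_1}t_1^{-1/2}\le\delta$, and take the process $\vartheta$ of Lemma \ref{lem:forecast} for $K_1$ and $t_1$. Then choose a smaller concentric closed ball $K$ on which
\begin{align*}
C_{K_1}t_1|a-a_0|\le\delta,\qquad\varpi(a)\ge e^{-\delta}\varpi(a_0),\qquad c\le(1+\delta)c_0.
\end{align*}
Let $T=(1-\delta)\ell/\max_Kc$. By \eqref{eq:sharpkraft}, uniformly in $u$,
\begin{align*}
(1+o(1))\sup_{a\in K}\M_a(u,x)\ge e^{-3\delta}\varpi(a_0)\int_KT^{D(a)/2}da.
\end{align*}
By \eqref{eq:Sigma} and Laplace's method, the integral is asymptotic to $(2\pi T/\ln T)^{d/2}/\sqrt{\det\Sigma}$. Let $x\to\infty$ and then $\delta\to0$. The values of $\varpi(a_0)$ and $C_*$ give the lower bound.

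We turn to the upper bound. Fix $\delta\in(0,\frac13)$, and for large $\ell$ put
\begin{align*}
\Lambda:=(1-3\delta)(\ln\ell)\,\Sigma,\qquad t_1:=\ell^\delta.
\end{align*}
Let $u^\circ$ follow $u^\Lambda$ on $[0,t_1)$ and \eqref{eq:rule} afterwards, and let $\Delta^\circ$ be its regret. Let $u$ be the mixture with weight $1-\delta$ on $u^\circ$ and weight $\delta$ on $u^\star$. Let $K\subset\Bx$ be a small closed ball centred at $a_0$. It will be chosen below, depending on $\delta$ but not on $x$.

Consider first $a\notin K$. Since $e^{\Delta^u}\le\delta^{-1}e^{\Delta^\star}$, the bounds \eqref{eq:path} and \eqref{eq:fixedT} hold for $u$ with $C/\delta$ in place of $C$. Hence so does \eqref{eq:upper}. By Lemma \ref{lem:geo}, there is $\nu>0$ with $D\le d-4\nu$ outside $K$. If $(1+k)^q\le\ell^\nu$, the first bound in \eqref{eq:upper} gives $\M_a(u,x)\le C_\delta\ell^{d/2-\nu}$. Otherwise the second gives $\M_a(u,x)\le C_\delta(1+\ell^{1-\nu/q})^{d/2}$. Thus
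\begin{align}\label{eq:outside}
\sup_{a\notin K}\M_a(u,x)=o\big((\ell/\ln\ell)^{d/2}\big).
\end{align}

Now let $a\in K$ and $T:=(1+\delta)\ell/c$. All error terms below are uniform on $K$. Let $G$ be the event of Lemma \ref{lem:up}. Summing \eqref{eq:Ej} gives $\tP(G^c)\le C\exp(-t_1^{1/5}/C)$. Together with \eqref{eq:path}, this shows that $\tE[e^{k\Delta^u_T};G^c]\to0$. So Lemma \ref{lem:horizon} gives
\begin{align}\label{eq:inside}
\M_a(u,x)^k\le(1-\delta)^{-k}\,\tE[e^{k\Delta^\circ_T};G]+O(1).
\end{align}
On the event $\{|B_{t_1}|\le t_1^{3/5}\}\supset G$ we have $|\xi_{t_1}/t_1-a|\le t_1^{-2/5}$. Since $\Lambda=O(\ln\ell)$, the second bound in \eqref{eq:cover} gives, on this event,
\begin{align*}
2\Delta^\circ_{t_1}\le\ln\det(t_1\Lambda^{-1})+|a-a_0|^2_\Lambda-\frac{|B^1_{t_1}|^2}{t_1}+o(1).
\end{align*}
Lemma \ref{lem:up} and Brownian scaling then give
\begin{align}\label{eq:main}
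\big(\tE[e^{k\Delta^\circ_T};G]\big)^{1/k}\le(1+o(1))\,\Upsilon(a)\,\frac{T^{d/2}}{\sqrt{\det\Lambda}}\exp\Big(\frac12|a-a_0|^2_\Lambda-\frac{d-D}{2}\ln\frac{T}{t_1}\Big),
\end{align}
where
\begin{align*}
\Upsilon(a)^k:=\det\big(I+k(1+k)\mathbf J^{-1}\big)^{-1/2}\ \tE\Big[\exp\Big(\Phi_1-\frac k2|B^1_1|^2\Big)\Big].
\end{align*}
At $a_0$ we have $g=0$, so $\mathbf J=(1+k_0)I$ and $\Phi_1=k_0|B^1_1|^2/2$. By \eqref{eq:Phi}, the integrand is at most $e^{\lambda(B^0_1)^2/2}$, and $\max_K\lambda<1$. Dominated convergence gives $\Upsilon(a)\to(1+k_0)^{-d/(2k_0)}$ as $a\to a_0$.

Choose $K$ so small that, on $K$,
\begin{align*}
\Upsilon\le(1+\delta)(1+k_0)^{-d/(2k_0)},\qquad c\ge\frac{c_0}{1+\delta},\qquad d-D\ge(1-\delta)|a-a_0|^2_\Sigma.
\end{align*}
For large $\ell$ we have $\ln(T/t_1)\ge(1-2\delta)\ln\ell$. Since $(1-\delta)(1-2\delta)\ge1-3\delta$, the exponential in \eqref{eq:main} is at most $1$. Combining \eqref{eq:Sigma}--\eqref{eq:main}, we obtain
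\begin{align*}
\limsup_{x\to\infty}\Big(\frac{\ln\ell}{\ell}\Big)^{d/2}\inf_u\sup_{a\in\Bx}\M_a(u,x)\le\frac{(1+\delta)^{d+1}}{(1-\delta)(1-3\delta)^{d/2}}\,C_*.
\end{align*}
Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
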